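\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Zcal}{\mathcal{Z}}
\DeclareMathOperator{\Bt}{Beta}

\begin{document}

\title{The Optimal Worst-Case Error of Web Aggregation for PageRank\\
with a Given Number of Page-Level Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
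\maketitle

\begin{abstract}
In the web aggregation approach of Ishii, Tempo, and Bai, pages are
grouped so that at most a fraction $\delta$ of the links of a page leave
its group, and exceptional pages form single groups. Their algorithm
approximates PageRank with an error of first order in $\delta/m$, where
$m$ is the teleportation parameter. We give an algorithm in which single
pages first announce their links, and whose 1-norm error after $R$
page-level exchanges is at most $q^{R+1}$, where
$q=(1-m)\delta/(m+(1-m)\delta)$. The bound holds for every $\delta$, and
links to and from single pages are unrestricted. For $R=1$, each link
still carries page-level data at most once, but the error is of second
order. The value $q^{R+1}$ is optimal, including its constant, among all
randomized algorithms in which each group outputs its own values after
$R$ exchanges with its neighbors and further communication sublinear in
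the number of pages. For a fixed number of groups joined by many known
channels, and with unrestricted local computation, we also show that the
number of bits per channel needed for error $\epsilon<q$, apart from the
announcement, is asymptotically between $\log_2(q/\epsilon)-3$ and
$(1-q)^{-1}\log_2(q/\epsilon)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

PageRank ranks web pages by the frequency with which a random surfer
visits them \cite{BriPag,LanMey}. The link data that determine this
frequency are spread over many hosts, which has led to algorithms in
which the hosts compute the values themselves \cite{IshTem10,IshTem14}.
The main cost of such algorithms is the communication between hosts.
Since most links stay within a host, one may hope that little of it is
needed.

Ishii, Tempo, and Bai \cite{ITB} made this quantitative. They divide the
pages into groups so that each page either sends at most a fraction
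$\delta$ of its links outside or forms a single group. Their algorithm
runs a recursion with one state per group and then transmits page-level
data over the external links once. With $m$ the teleportation parameter,
their main theorem guarantees a 1-norm error of at most
$\epsilon\in(0,1)$ if
\begin{equation}
  \delta\leq\frac{m\epsilon}{4(1-m)(1+\epsilon)}.
  \label{eqn:old}
\end{equation}
For the usual value $m=0.15$, this says nothing when $\delta>0.0221$,
and an error of one percent calls for $\delta<0.00044$.

Later distributed algorithms converge exponentially to the exact values,
but use the links repeatedly \cite{DaiFre,SuzIsh}. The closest to our work
is the clustering-based scheme of Suzuki and Ishii \cite{SuzIsh}, in which
a group solves its internal problem and passes a nonnegative residual
to its neighbors. Iterative aggregation and disaggregation
\cite{IpsKir,ZhuYeLi} also returns to the individual pages in every cycle.
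For nearly completely decomposable Markov chains, approximations of first
and second order in the coupling are classical \cite{Courtois,Vantilborgh},
but there all blocks must be weakly coupled, which excludes single groups.
Communication lower bounds for PageRank are known when the pages are
assigned to machines at random \cite{PanRobScq}. To our knowledge, the best
accuracy attainable for a given $\delta$ and a given amount of page-level
communication has not been determined.

This paper determines it in terms of the number
\begin{equation}
  q:=\frac{(1-m)\delta}{m+(1-m)\delta}.
  \label{eqn:q}
\end{equation}
Here $\delta\in(0,1)$ is arbitrary and limits only the links between
distinct non-single groups. There are three results.

First, we give an algorithm with error at most $q^{R+1}$ after $R$
page-level exchanges (Theorem~\ref{thm:upper}). The single pages announce
their links at the start, and a recursion whose order is the number of
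single pages is run $R+1$ times. For $R=1$, each link carries page-level
data at most once, as in \cite{ITB}, and \eqref{eqn:old} is replaced by
\begin{equation}
  \delta\leq\frac{m\sqrt{\epsilon}}{(1-m)(1-\sqrt{\epsilon})}.
  \label{eqn:new}
\end{equation}
For $m=0.15$ and $\epsilon=0.01$, this allows $\delta=0.0196$, about 45
times the earlier value. A change of algorithm is necessary, because the
error of the one in \cite{ITB} can really be of first order.

Second, the bound $q^{R+1}$ is optimal for all $m$, $\delta$, and $R$
(Theorem~\ref{thm:lower}). The lower bound covers every algorithm in which
the groups output their own values. It allows randomization, messages of
any size between neighboring groups in the $R$ exchanges, and $o(n)$
additional broadcast bits, where $n$ is the number of pages.

Third, we count bits, assuming that the groups know which pages are the
targets of links from which groups; such pairs are called channels. With
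$\beta$ bits per channel and a short header, an exchange reduces the error
bound by the factor $q+(1-q)2^{-\beta}$, up to a prescribed rounding
tolerance (Theorem~\ref{thm:rate}). For a fixed number of groups and many
channels, the resulting cost per channel is optimal up to three bits and a
factor $1/(1-q)$ (Corollary~\ref{cor:rate}). This factor is below $9/8$
wherever \eqref{eqn:old} applies. Local computation is not counted.

The algorithm combines known ingredients: nonnegative residual updates
\cite{AndChuLan,McSherry,SuzIsh}, reduction to a set of distinguished
states \cite{JehWid,Meyer}, and feedback of quantization errors
\cite{Seide}. Quantized iterations are studied in general settings in
\cite{CuiLau,LeiYiShiAnd,LinKosHas}. In particular, Lin, Kostina, and
Hassibi \cite{LinKosHas} found the optimal relation between bit rate and
contraction for quantized gradient descent with one worker, and our third
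result asks the same question for a network of groups.

The paper is organized as follows. Section~\ref{sec:pagerank} recalls
PageRank, and Section~\ref{sec:prob} describes the grouping and the
communication model. Section~\ref{sec:agg} contains the algorithm, its
error bound, and the matching lower bound. Section~\ref{sec:disc} compares
these with \cite{ITB}. Limited data rates are treated in
Section~\ref{sec:rate}. A numerical example follows in
Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\smallskip
\noindent
{\it Notation}: Inequalities between vectors or matrices are entrywise.
We write $\norm{\cdot}$ for the 1-norm and its induced matrix norm, $\one$
for a vector of ones, $e_i$ for the $i$th unit vector, and $\Z_+$ for the
nonnegative integers. Constants in $O(\cdot)$ are absolute.

\section{The PageRank problem}
\label{sec:pagerank}

Consider a web of $n$ pages in which page $j$ has $n_j\geq1$ outgoing
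links. Its link matrix $A=(a_{ij})$ has $a_{ij}=1/n_j$ if $j$ links to $i$
and $a_{ij}=0$ otherwise, so that $\one^TA=\one^T$. Fix $m\in(0,1)$ and put
$c:=1-m$.

\begin{definition}
The PageRank vector $x^*$ is the solution of
\begin{equation}
  x^*=cAx^*+\frac{m}{n}\one.
  \label{eqn:pr}
\end{equation}
\end{definition}

The matrix $(I-cA)^{-1}=\sum_{k\geq0}c^kA^k$ is nonnegative, and all of its
column sums are $1/m$. Hence $x^*$ is a probability vector, and
\begin{equation}
  \norm{(I-cA)^{-1}y}=\norm{y}/m\quad\text{for all }y\geq0.
  \label{eqn:mass}
\end{equation}

\section{Problem formulation}
\label{sec:prob}

\subsection{Web aggregation}

The pages are partitioned into groups $\Ucal_1,\ldots,\Ucal_r$. A page that
forms a group by itself is called \emph{single}. Let $\Scal$ be the set of
single pages and $\Ncal$ the set of all other pages. The \emph{aggregated
graph} has an edge from one group to another whenever some link leads from
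the first to the second. Denote its number of edges by $\widetilde{e}$.

We call a link \emph{direct} if it joins two distinct non-single groups.
The node parameter $\delta_j$ is the number of direct links leaving page
$j$, divided by $n_j$.

\begin{assumption}\label{ass:delta}
For a given $\delta\in(0,1)$, every page $j$ satisfies $\delta_j\leq\delta$.
\end{assumption}

Links to and from single pages are thus unrestricted. Every grouping
admitted in \cite{ITB} satisfies this assumption; see
Section~\ref{sec:disc}.

Write $A=A_0+A_1$, where $A_1$ contains the entries of the direct links and
$A_0$ the remaining ones. Then $\norm{A_1}\leq\delta$. A \emph{channel} is a
pair $(g,i)$ such that some direct link leads from group $g$ to page $i$.
The number $b$ of channels is at most the number of direct links. Define
$C\in\R^{b\times n}$ and $J\in\R^{n\times b}$ by
\[
  (Cu)_{(g,i)}:=c\sum_{j\in\Ucal_g}a_{ij}u_j,\qquad
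  (Jz)_i:=\sum_{g:\,(g,i)\text{ is a channel}}z_{(g,i)}.
\]
Then $JC=cA_1$, and $\norm{Jz}=\norm{z}$ for $z\geq0$.

\subsection{Communication protocol}
\label{sec:model}

Each group is an agent with unrestricted local computation. It knows $m$,
$\delta$, the partition, the aggregated graph, and the outgoing links of its
own pages. At the end it must output estimates of the values of these
pages. Our algorithm communicates in three ways, always in the direction
of the links.
\begin{enumerate}
\item[(i)] In the \emph{announcement}, made once at the start, each single
  page $j$ sends $j$ and $n_j$ over its links.
\item[(ii)] A \emph{group-level message} is a scalar sent over an edge of
  the aggregated graph.
\item[(iii)] In a page-level \emph{exchange}, all groups simultaneously
  send one number over each of their channels.
\end{enumerate}

For the lower bounds, we consider the larger class of \emph{general
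algorithms}. The agents also know the list of all channels and share a
random seed. In an exchange, they simultaneously send arbitrary messages to
their neighbors in the aggregated graph, in both directions. Before,
between, and after the exchanges, they may broadcast group-level messages
of any form to all agents. A collection of messages is said to use at most
$B$ bits if, with the seed and the commonly known data fixed, its complete
record (contents, senders, and times) takes at most $2^B$ values.

The problem is to find the smallest 1-norm error that can be guaranteed
under Assumption~\ref{ass:delta} with $R$ exchanges and little group-level
communication, and then the smallest number of bits that guarantees a
given error.

\section{Aggregation-based computation with optimal error}
\label{sec:agg}

In this section, we present the algorithm, bound its error, and show that
the bound cannot be improved.

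\subsection{The reduced-order recursion and the algorithm}

If the direct links are deleted, the non-single groups interact only
through single pages. The resulting equation $u=cA_0u+y$ can be solved by
group-level messages. We will solve it repeatedly, with the flow over the
direct links as the next input. To allow for truncation and rounding, we
use the following notion.

\begin{definition}
Let $y\geq0$ and $\tau\geq0$. A vector $u\geq0$ is a \emph{$\tau$-solution}
for $y$ if its defect $v:=y+cA_0u-u$ satisfies $v\geq0$ and
$\norm{v}\leq\tau$.
\end{definition}

\begin{lemma}\label{lem:flow}
Under Assumption~\ref{ass:delta}, every $\tau$-solution $u$ for $y$
satisfies $\norm{u}\leq\norm{y}/m$ and $\norm{Cu}\leq q\norm{y}$.
\end{lemma}

\begin{proof}
We have $c\norm{A_0u}=c\norm{u}-\norm{Cu}$. Summing the entries of $v\geq0$
therefore gives $m\norm{u}+\norm{Cu}\leq\norm{y}$, which proves the first
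claim. It also gives
$\norm{Cu}\leq c\delta\norm{u}\leq(c\delta/m)(\norm{y}-\norm{Cu})$, and
rearranging proves the second.
\end{proof}

Partition $A_0$ according to $\Scal$ and $\Ncal$ as
\[
  A_0=\begin{bmatrix}A_{\Scal\Scal}&A_{\Scal\Ncal}\\
                     A_{\Ncal\Scal}&A_{\Ncal\Ncal}\end{bmatrix}.
\]
The matrix $A_{\Ncal\Ncal}$ is block diagonal with one block for each
non-single group, and so is $H:=(I-cA_{\Ncal\Ncal})^{-1}\geq0$. Starting
from $\xi(0)=0\in\R^{|\Scal|}$, the \emph{reduced-order recursion} is
\begin{equation}
  \psi(k)=H\bigl(y_{\Ncal}+cA_{\Ncal\Scal}\xi(k)\bigr),\qquad
  \xi(k+1)=y_{\Scal}+cA_{\Scal\Scal}\xi(k)+cA_{\Scal\Ncal}\psi(k).
  \label{eqn:rec}
\end{equation}
Its output at time $k$ is the vector with entries $\xi(k)$ on $\Scal$ and
$\psi(k)$ on $\Ncal$. If there are no single pages, the output is simply
$Hy$.

After the announcement, each group knows its rows of $A_{\Scal\Scal}$ or
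$A_{\Ncal\Scal}$. In one step, each single page sends its state to the
groups it links to. Each non-single group computes its part of $\psi(k)$
and sends, to each single page it links to, its total contribution to
$cA_{\Scal\Ncal}\psi(k)$. This takes at most $\widetilde{e}$ group-level
messages.

In the \emph{$\Delta$-rounded recursion}, where $0<\Delta\leq1/2$, these
contributions and the entries of $\xi(k+1)$ are rounded down to multiples
of $\Delta$, and the output is taken at time
$T:=\lceil m^{-1}\ln(1/\Delta)\rceil$.

\begin{lemma}\label{lem:rec}
Let Assumption~\ref{ass:delta} hold, and let $y\geq0$ with $\norm{y}\leq m$.
\begin{enumerate}
\item[(i)] The output of \eqref{eqn:rec} converges to a $0$-solution for $y$.
\item[(ii)] The $\Delta$-rounded recursion gives a $2r^2\Delta$-solution for
  $y$ and uses $O(\widetilde{e}\,m^{-1}\log^2(1/\Delta))$ bits.
\end{enumerate}
\end{lemma}

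\begin{proof}
Eliminating $\psi(k)$ turns \eqref{eqn:rec} into $\xi(k+1)=\Phi\xi(k)+f$,
where
\[
  \Phi:=cA_{\Scal\Scal}+c^2A_{\Scal\Ncal}HA_{\Ncal\Scal}\geq0,\qquad
  f:=y_{\Scal}+cA_{\Scal\Ncal}Hy_{\Ncal}\geq0.
\]
From $c\one^TA_{\Scal\Ncal}\leq\one^T(I-cA_{\Ncal\Ncal})$ we get
$c\one^TA_{\Scal\Ncal}H\leq\one^T$. Hence $\norm{\Phi}\leq c$ and
$\norm{f}\leq\norm{y}$. With or without rounding, the defect of the output
at time $k$ is zero on $\Ncal$ and equals $v_k:=f+\Phi\xi(k)-\xi(k)$ on
$\Scal$. Statement (i) follows.

For (ii), the rounded update is a monotone map of the nonnegative orthant
into itself. Since $\xi(0)=0$, induction gives $\xi(k+1)\geq\xi(k)$. One
step involves at most $\widetilde{e}+|\Scal|\leq r^2$ roundings, so
$\omega_k:=f+\Phi\xi(k)-\xi(k+1)$ satisfies $\omega_k\geq0$ and
$\norm{\omega_k}\leq r^2\Delta$. Now
\[
  v_k=\omega_k+\bigl(\xi(k+1)-\xi(k)\bigr),\qquad
  v_{k+1}=\omega_k+\Phi\bigl(\xi(k+1)-\xi(k)\bigr).
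\]
Thus $v_k\geq0$ and $\norm{v_{k+1}}\leq c\norm{v_k}+m\norm{\omega_k}$. It
follows that $\norm{v_T}\leq c^T+r^2\Delta\leq2r^2\Delta$. By
Lemma~\ref{lem:flow}, the output at every time has norm at most $1$. Each
message is therefore a multiple of $\Delta$ in $[0,1]$, and there are at
most $(T+1)\widetilde{e}$ messages.
\end{proof}

The algorithm keeps an estimate $x(t)\in\R^n$ and a residual
$\rho(t)\in\R^b$. The entry $\rho_{(g,i)}(t)$ is stored by group $g$ and is
the flow that this group has yet to send to page $i$.

\begin{algorithm}\label{alg:main}
1.~Make the announcement. By the reduced-order recursion, compute a
$\tau$-solution $u(0)$ for $(m/n)\one$. Set $x(0)=u(0)$ and $\rho(0)=Cu(0)$.

2.~For $t=1,\ldots,R$, transmit in one exchange a vector $z(t)$ with
$0\leq z(t)\leq\rho(t-1)$. Compute a $\tau$-solution $u(t)$ for $Jz(t)$, and
set
\[
  x(t)=x(t-1)+u(t),\qquad \rho(t)=\rho(t-1)-z(t)+Cu(t).
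\]

3.~Each group outputs its part of $x(R)$.
\end{algorithm}

Without single pages, and with $z(t)=\rho(t-1)$, this is the block Jacobi
method in residual form, essentially a synchronous version of the scheme in
\cite{SuzIsh}. The recursion \eqref{eqn:rec} is what prevents the strongly
coupled single pages from using up exchanges.

\subsection{Approximation error}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:delta} hold, and run Algorithm~\ref{alg:main} with
$R\geq0$ exchanges and $z(t)=\rho(t-1)$.
\begin{enumerate}
\item[(i)] If the limit of the recursion \eqref{eqn:rec} is used, then
  $0\leq x(R)\leq x^*$ and
  \[
    \norm{x^*-x(R)}=1-\one^Tx(R)\leq q^{R+1}.
  \]
  In particular, for $R=1$ the error is at most $\epsilon$ under
  \eqref{eqn:new}.
\item[(ii)] Let $\gamma\in(0,1)$ and $\Delta=m\gamma/(2(R+1)r^2)$. If the
  $\Delta$-rounded recursion is used, then the error is at most
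  $q^{R+1}+\gamma$. The group-level messages use
  $O((R+1)\widetilde{e}\,m^{-1}\log^2(1/\Delta))$ bits, whatever the sizes
  of the groups.
\end{enumerate}
\end{theorem}

We derive the theorem from a lemma that also allows part of the residual to
be held back. This will be needed in Section~\ref{sec:rate}.

\begin{lemma}\label{lem:main}
Under Assumption~\ref{ass:delta}, Algorithm~\ref{alg:main} satisfies
$0\leq x(t)\leq x^*$ and $\norm{\rho(t)}\leq qm$ for all $t$. Suppose in
addition that, for some $\eta\in[0,1]$ and $\sigma\geq0$,
\begin{equation}
  \norm{\rho(t-1)-z(t)}\leq\eta\norm{\rho(t-1)}+\sigma,\qquad t=1,\ldots,R.
  \label{eqn:held}
\end{equation}
Then, with $\lambda:=q+(1-q)\eta$,
\[
  \norm{x^*-x(R)}\leq q\lambda^R+\frac{R\sigma+(R+1)\tau}{m}.
\]
\end{lemma}

\begin{proof}
If $u$ is a $\tau$-solution for $y$ with defect $v$, then
$(I-cA)u=y-v-JCu$. Let $v(t)$ be the defect of $u(t)$. By \eqref{eqn:pr}
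and induction on $t$,
\[
  (I-cA)\bigl(x^*-x(t)\bigr)=J\rho(t)+\sum_{s=0}^{t}v(s).
\]
The right-hand side is nonnegative, so $x(t)\leq x^*$. By \eqref{eqn:mass},
\begin{equation}
  m\norm{x^*-x(t)}=\norm{\rho(t)}+\sum_{s=0}^{t}\norm{v(s)}.
  \label{eqn:err}
\end{equation}
Lemma~\ref{lem:flow} gives $\norm{\rho(0)}\leq qm$ and
\[
  \norm{\rho(t)}\leq\norm{\rho(t-1)-z(t)}+q\norm{z(t)}
   =q\norm{\rho(t-1)}+(1-q)\norm{\rho(t-1)-z(t)}.
\]
Hence $\norm{\rho(t)}$ is nonincreasing. Under \eqref{eqn:held}, we obtain
$\norm{\rho(t)}\leq\lambda\norm{\rho(t-1)}+\sigma$, and thus
$\norm{\rho(R)}\leq qm\lambda^R+R\sigma$. Substitution in \eqref{eqn:err}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By induction and the first statement of Lemma~\ref{lem:main}, every input to
the recursion has norm at most $m$. So Lemma~\ref{lem:rec} provides
$\tau$-solutions with $\tau=0$ in (i) and $\tau=2r^2\Delta$ in (ii). Apply
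Lemma~\ref{lem:main} with $\eta=\sigma=0$. Finally, \eqref{eqn:new} is
equivalent to $q\leq\sqrt{\epsilon}$.
\end{proof}

\begin{remark}
The actual error $1-\one^Tx(R)$ can be found by adding one number from each
group, which gives a stopping rule. If a probability vector is wanted,
normalizing $x(R)$ at most doubles the error.
\end{remark}

\subsection{Optimality of the error bound}
\label{sec:lower}

Algorithm~\ref{alg:main} makes no attempt to estimate the flow that it has
not delivered. One might expect to gain from doing so, for example with
better aggregation weights, extrapolation, or sampled random walks. In the
worst case there is no such gain.

\begin{theorem}\label{thm:lower}
Let $m,\delta\in(0,1)$, $R\geq0$, and $\gamma>0$. There exist $\kappa>0$ and
infinitely many $n$ with the following property. For every general
algorithm with $R$ exchanges and at most $\kappa n$ bits of group-level
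messages, there is a web with $n$ pages and $R+2$ groups, none of them
single, which satisfies Assumption~\ref{ass:delta} and on which the output
$\hat{x}$ satisfies
\[
  E\norm{x^*-\hat{x}}\geq q^{R+1}-\gamma.
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}\,(ii), this determines the optimal
error. Consider webs with at most $r$ groups, for any fixed $r\geq R+2$.
Over all algorithms with $R$ exchanges and $o(n)$ group-level bits, the
infimum of the worst-case expected error is exactly $q^{R+1}$.

The proof uses a path that is too long for the exchanges, while the
broadcasts are too short to replace them. This pattern is familiar from
lower bounds in distributed computing \cite{PelRub}. To obtain the exact
constant, we need webs in which almost all surfers face a probability of
nearly $\delta$ of changing group at every step along the path.

Fix integers $1\leq p<d$ with $\delta':=p/d\leq\delta$, and let
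$q':=c\delta'/(m+c\delta')$. A \emph{cell} is a set of $d$ pages in one
group, each of which links to $d-p$ other pages of the cell in a fixed
pattern. A \emph{closed} cell has no further outgoing links. Any other cell
$D'$ \emph{points} to one cell $D$ of another group, written $D'\to D$:
every page of $D'$ also links to the first $p$ pages of $D$. A web made of
cells satisfies Assumption~\ref{ass:delta}.

\begin{lemma}\label{lem:cell}
In a web made of cells, let $X_D$ be the total PageRank of cell $D$, and let
$Y_D:=d/n+(c\delta'/m)\sum_{D'\to D}X_{D'}$. Then
\[
  Y_D=\frac{d}{n}+q'\sum_{D'\to D}Y_{D'},
\]
and $X_D=Y_D$ if $D$ is closed.
\end{lemma}

\begin{proof}
Sum \eqref{eqn:pr} over $D$. If $D$ is closed, this gives $X_D=cX_D+mY_D$,
so $X_D=Y_D$. Otherwise it gives $X_D=c(1-\delta')X_D+mY_D$, that is,
$(c\delta'/m)X_D=q'Y_D$. Use this for each $D'$ in the definition of $Y_D$.
\end{proof}

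\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h$, $M$, and $\ell$ be positive integers, and number the groups
$0,\ldots,R+1$. Group $t$ contains the cells $D(t,i,s)$ for
$1\leq i\leq\ell$ and $1\leq s\leq h$. Let $D(t,i,s)\to D(t+1,i,s)$ for
$t\leq R$, and let the cells of group $R+1$ be closed. Given
$\theta\in\{1,\ldots,h\}^{\ell}$, add to group $0$, for each $i$, $M$ more
cells pointing to $D(1,i,\theta_i)$. Then
\[
  n=d\ell\bigl(M+(R+2)h\bigr).
\]
The partition, the aggregated graph, and the list of channels do not depend
on $\theta$. Only group $0$ has initial data that do. By
Lemma~\ref{lem:cell}, there is a number $X_0$, independent of $i$, $s$, and
$\theta$, such that
\begin{equation}
  X_{D(R+1,i,s)}=
  \begin{cases}X_0+\mu/\ell&\text{if }s=\theta_i,\\
               X_0&\text{otherwise,}\end{cases}
  \qquad \mu:=\frac{M\,(q')^{R+1}}{M+(R+2)h}.
  \label{eqn:last}
\end{equation}
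Put $\kappa:=1/(d(M+(R+2)h))$, so that $\kappa n=\ell$.

Fix the seed, and consider two values of $\theta$ that produce the same
record of broadcasts. We claim that after $j$ exchanges, every group
$t\geq j+1$ has the same initial data and has received the same messages in
both executions. This is clear for $j=0$. In exchange $j+1$, a group
$t\geq j+2$ hears only from groups numbered at least $j+1$, and by induction
these send the same messages in both executions. The broadcasts agree by
assumption, so the claim follows. The output of group $R+1$ is therefore
determined by the broadcasts, and it takes at most $2^{\ell}$ values.

Let $\hat{X}(i,s)$ be the sum of this output over $D(R+1,i,s)$, and let
$\hat{\theta}_i$ be the first $s$ that maximizes it. If
$\hat{\theta}_i\neq\theta_i$, then by \eqref{eqn:last} the error on the two
corresponding cells is at least
\[
  \bigl(X_0+\mu/\ell-\hat{X}(i,\theta_i)\bigr)
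  +\bigl(\hat{X}(i,\hat{\theta}_i)-X_0\bigr)\geq\mu/\ell.
\]
Hence $\norm{x^*-\hat{x}}\geq\mu(1-Z/\ell)$, where $Z$ is the number of
indices with $\hat{\theta}_i=\theta_i$.

Now choose $\theta$ uniformly. If $Z'$ counts the agreements between
$\theta$ and one fixed vector, then
$E[(h+1)^{Z'}]=(1-1/h+(h+1)/h)^{\ell}=2^{\ell}$. Since $\hat{\theta}$ takes
at most $2^{\ell}$ values, $E[(h+1)^Z]\leq4^{\ell}$. Jensen's inequality
gives $E[Z]\leq2\ell/\log_2(h+1)$. Averaging also over the seed, we find a
$\theta$ for which
\[
  E\norm{x^*-\hat{x}}\geq
  \frac{M\,(q')^{R+1}}{M+(R+2)h}\Bigl(1-\frac{2}{\log_2(h+1)}\Bigr).
\]
Take $\delta'$ close to $\delta$, then $h$ large, and then $M$ large. The
right-hand side becomes at least $q^{R+1}-\gamma$. None of these choices
involves $\ell$, which can be any positive integer.
\end{proof}

\begin{remark}\label{rem:announce}
Under Assumption~\ref{ass:delta}, the announcement cannot be merged with the
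first exchange. To see this, replace group $0$ above by a single page that
links to one page of $D(1,i,\theta_i)$ for each $i$, together with a group
of $Md\ell$ pages that link only to this single page. The single page has
value $m(1+cMd\ell)/n$. Thus \eqref{eqn:last} holds with
$\mu=c(1+cMd\ell)(q')^R/n$, which tends to $c^2(q')^R$ as $M\to\infty$. The
rest of the proof applies with $\kappa$ halved. So without a separate
announcement, $R$ exchanges and $o(n)$ group-level bits cannot guarantee an
error below $c^2q^R$.
\end{remark}

\section{Discussion on aggregation-based methods}
\label{sec:disc}

We now compare our results with those of \cite{ITB}. The output $x'$ of the
algorithm there has group totals $\xi'\in\R^r$ given by
\begin{equation}
  \xi'_g=c\sum_{g'=1}^{r}\phi_{gg'}\xi'_{g'}+\frac{m|\Ucal_g|}{n},\qquad
  \phi_{gg'}:=\frac{1}{|\Ucal_{g'}|}
      \sum_{j\in\Ucal_{g'}}\sum_{i\in\Ucal_g}a_{ij}.
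  \label{eqn:itb}
\end{equation}
These totals sum to one. Hence $\norm{x^*-x'}$ is at least twice the error
in any one of them.

The first difference is the order of the error. Let $\delta=p/d$. Form group
$1$ from a cell $D$ and $M$ further pages, each with one link, into $D$. Let
$D$ point to a closed cell, which forms group $2$. The calculation in
Lemma~\ref{lem:cell} shows that the true total of group $2$ is
$(d+q(d+cM))/n$, which tends to $cq$ as $M\to\infty$. On the other hand,
$\phi_{21}=p/(M+d)\to0$, so $\xi'_2\to0$. The worst-case error of $x'$ is
thus at least $2cq$, compared with $q^2$ in Theorem~\ref{thm:upper}.

The second difference concerns links into single pages. The definition of
the node parameter in \cite{ITB} leaves them out, as ours does. The error
analysis there needs them to be counted, however, and they are counted in
the six-page example of that paper. The distinction matters. Consider the
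web $1\leftrightarrow2\leftrightarrow3$ with the groups $\{1,2\}$ and
$\{3\}$. It has no direct links, and yet for $m=0.15$,
\[
  x_3^*=\frac{2+c}{6(1+c)}\approx0.257,\qquad
  x'_3=\frac{4-c}{3(4+c)}\approx0.216.
\]
So \eqref{eqn:old} should be read with all external links of non-single
groups counted in $\delta$. Theorem~\ref{thm:upper} holds without counting
links into single pages. Theorem~\ref{thm:lower} uses no single pages and
applies under either convention.

The weaker requirement also simplifies the grouping. Making a page single
never creates a direct link. Starting from the partition into hosts, it is
therefore enough to separate, in one pass, the pages with
$\delta_j>\delta$. There are at most $\sum_j\delta_j/\delta$ of them. When
links into single pages count, each separation may force another. For
instance, if a host is a directed path whose last page links to another
host, then all of its pages become single, whereas
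Assumption~\ref{ass:delta} asks for at most one.

These gains have a cost. For $R=1$, we run a reduced-order recursion twice
rather than once. Each non-single group must also store the links that it
receives from single pages and apply its block of $H$ during the recursion.

\section{Distributed algorithm under limited data rates}
\label{sec:rate}

So far, an exchange has carried real numbers. We now show that it can be
coarsely quantized, since whatever is not sent remains in the residual. In
this section, the list of channels is known to all groups. Bit counts
include all exchanges and group-level messages, but not the announcement.

\begin{theorem}\label{thm:rate}
Let $m,\delta\in(0,1)$ and $b\geq1$.
\begin{enumerate}
\item[(i)] Let $\beta>0$, $R\geq0$, $\gamma\in(0,1)$, and
  $\Delta:=m\gamma/(2(R+1)(b+r^2))$. On every web with $r$ groups and $b$
  channels that satisfies Assumption~\ref{ass:delta},
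  Algorithm~\ref{alg:main} can be run deterministically with
  \[
    \norm{x^*-x(R)}\leq q\bigl(q+(1-q)2^{-\beta}\bigr)^R+\gamma,
  \]
  using at most
  $R\beta b+O\bigl((R+1)\widetilde{e}\,m^{-1}\log^2(1/\Delta)\bigr)$ bits.
\item[(ii)] For every general algorithm that uses at most $B$ bits in total,
  in any number of exchanges, there is a web with two non-single groups and
  $b$ channels which satisfies Assumption~\ref{ass:delta} and on which
  \[
    E\norm{x^*-\hat{x}}\geq\frac{q}{8}\,2^{-B/b}.
  \]
\end{enumerate}
\end{theorem}

For (i), we need to approximate any nonnegative vector from below, leaving
a fraction $\eta$ of its mass, with about $\log_2(1/\eta)$ bits per entry.
This is Verd\'u's rate-distortion function for an exponential source with
one-sided error \cite{Verdu}; see also \cite{SiKoyVis}. Geometrically, it is
a covering of a simplex by smaller copies of itself, a problem studied, for
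example, in \cite{CheHeWu}. We do not claim this rate as new, but give a
proof of the lattice form that we use.

\begin{lemma}\label{lem:cover}
For integers $w\geq1$ and $1\leq L<N$, there is a set $\Zcal\subset\Z_+^w$
with
\[
  |\Zcal|\leq2w^2(N/L)^{w-1}\ln(N+1)
\]
such that, for every $\nu\in\Z_+^w$ with $\norm{\nu}=N$, some
$\zeta\in\Zcal$ satisfies $\zeta\leq\nu$ and $\norm{\zeta}=N-L$.
\end{lemma}

\begin{proof}
Let $K:=N-L$, and let $s(\zeta)$ be the number of positive entries of
$\zeta$. Give each $\zeta\in\Z_+^w$ with $\norm{\zeta}=K$ the weight
$\pi(\zeta):=\binom{L+s(\zeta)-1}{L}^{-1}$. We first show that
\begin{equation}
  \sum_{\zeta\leq\nu,\ \norm{\zeta}=K}\pi(\zeta)\geq1
  \quad\text{whenever }\norm{\nu}=N.
  \label{eqn:frac}
\end{equation}
Put $\alpha(\zeta):=\sum_{i:\,\zeta_i>0}(\nu_i-\zeta_i+1)$. Consider the
Markov chain that starts at $\nu$ and, in state $\zeta$, lowers a positive
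entry $i$ by one with probability $(\nu_i-\zeta_i+1)/\alpha(\zeta)$. We
claim that after $j\leq L$ steps, each $\zeta\leq\nu$ with
$\norm{\nu-\zeta}=j$ has probability
\[
  \alpha(\zeta)\Bt(j+1,s(\zeta)),\qquad\text{where }
  \Bt(j+1,s)=\frac{j!\,(s-1)!}{(j+s)!}.
\]
For $j=0$, this equals $1$. Let $\norm{\nu-\zeta}=j+1\leq L$, and write
$s=s(\zeta)$ and $a=\alpha(\zeta)-s$. By induction, the predecessor
$\zeta+e_i$ contributes $(\nu_i-\zeta_i)\Bt(j+1,s)$ if $\zeta_i>0$, and
$(\nu_i-\zeta_i)\Bt(j+1,s+1)$ if $\zeta_i=0$. The sum of the contributions is
\[
  a\Bt(j+1,s)+(j+1-a)\Bt(j+1,s+1)
  =\frac{(j+1)(a+s)}{j+1+s}\Bt(j+1,s),
\]
which equals $\alpha(\zeta)\Bt(j+2,s)$, as claimed. For $j=L$, we have
$\alpha(\zeta)\leq L+s(\zeta)$, so the probability of $\zeta$ is at most
$\pi(\zeta)$. This proves \eqref{eqn:frac}.

Counting the vectors by their supports, we bound the total weight by
\[
  W=\sum_{s=1}^{w}\binom{w}{s}\frac{\binom{K-1}{s-1}}{\binom{L+s-1}{s-1}}
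  \leq\sum_{s=1}^{w}\binom{w}{s}\Bigl(\frac{K}{L}\Bigr)^{s-1}
  =\sum_{j=0}^{w-1}\Bigl(\frac{N}{L}\Bigr)^{j}
  \leq w\Bigl(\frac{N}{L}\Bigr)^{w-1}.
\]
Draw $\lceil Ww\ln(N+1)\rceil$ independent vectors from the distribution
$\pi/W$. By \eqref{eqn:frac}, the probability that none of them lies below a
given $\nu$ is at most $(N+1)^{-w}$. There are at most $(N+1)^{w-1}$ vectors
$\nu$, so some outcome serves them all. Since $W\geq1$ and $N\geq2$, its
size is at most $2Ww\ln(N+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Use the $\Delta$-rounded recursion, so that $\tau=2r^2\Delta$, and let
$\eta:=2^{-\beta}$. Consider an edge of the aggregated graph that carries
$w\geq1$ channels, and let $\bar{\rho}\in\R^w$ be its part of the residual.
The sender computes
\[
  \nu:=\lfloor\bar{\rho}/\Delta\rfloor\ \text{(entrywise)},\qquad
  N:=\norm{\nu},\qquad L:=\lceil\eta N\rceil.
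\]
If $L=N$, it takes $\zeta=0$. Otherwise $1\leq L<N$, and it takes
$\zeta\leq\nu$ from a set as in Lemma~\ref{lem:cover}, fixed in advance for
each $(w,N,L)$. It transmits $N$ and the index of $\zeta$. The corresponding
part of $z(t)$ is $\Delta\zeta\leq\bar{\rho}$.

By Lemma~\ref{lem:main}, $N\leq1/\Delta$. Also, $w\leq b\leq1/\Delta$ and
$N\leq2^{\beta}L$. So the message can be given a fixed length of
$\beta w+O(\log(1/\Delta))$ bits. Summing over edges and exchanges, and
adding the cost in Lemma~\ref{lem:rec}, gives the stated number of bits.

Since $N-L\geq(1-\eta)N-1$ and $\Delta N\geq\norm{\bar{\rho}}-w\Delta$, we
have
\[
  \norm{\bar{\rho}-\Delta\zeta}\leq\eta\norm{\bar{\rho}}+(w+1)\Delta.
\]
Thus \eqref{eqn:held} holds with $\sigma=2b\Delta$. The choice of $\Delta$
gives $R\sigma+(R+1)\tau\leq m\gamma$, and Lemma~\ref{lem:main} yields the
error bound.

(ii) We use a volume argument in the manner of \cite{TsiLuo}. Take cells with
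$p=1$ and $d=\lceil1/\delta\rceil$. Then $\delta'>\delta/2$, and so
$q'>q/2$. One group consists of $b$ closed cells $D_1,\ldots,D_b$, and the
other of $M+b$ cells. Given $\theta\in\Z_+^b$ with $\norm{\theta}\leq M$,
let $1+\theta_i$ of the latter point to $D_i$ for each $i$, and let the rest
be closed. The web has the same $b$ channels for all $\theta$. By
Lemma~\ref{lem:cell},
\[
  X_{D_i}=\frac{1+q'(1+\theta_i)}{M+2b}.
\]
Define $\hat{\theta}\in\R^b$ by the same relation, with $X_{D_i}$ replaced by
the sum of $\hat{x}$ over $D_i$. Then
$\norm{x^*-\hat{x}}\geq q'\norm{\theta-\hat{\theta}}/(M+2b)$.

Fix the seed, so that $\hat{\theta}$ takes at most $2^B$ values, and choose
$\theta$ uniformly among its $\binom{M+b}{b}\geq M^b/b!$ values. The unit
cubes centered at the lattice points within distance $a$ of a given point
lie in a 1-norm ball of radius $a+b/2$. There are therefore at most
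$(2a+b)^b/b!$ such points. With $y_0:=M2^{-B/b}$, it follows that
\[
  \mathrm{Prob}\bigl\{2\norm{\theta-\hat{\theta}}+b\leq y\bigr\}
  \leq(y/y_0)^b,\qquad y\geq0.
\]
Integrating the complementary probability over $[0,y_0]$ gives
$2E\norm{\theta-\hat{\theta}}+b\geq y_0/2$. After averaging over the seed,
some $\theta$ satisfies
\[
  E\norm{x^*-\hat{x}}\geq\frac{q'\,(M2^{-B/b}-2b)}{4(M+2b)}.
\]
For large $M$, this exceeds $(q/8)2^{-B/b}$.
\end{proof}

\begin{corollary}\label{cor:rate}
Fix $m,\delta\in(0,1)$, $r\geq2$, and $\epsilon\in(0,q)$. Let $B^*(b)$ be
the least number of bits with which a general algorithm attains expected
error at most $\epsilon$ on all webs that satisfy Assumption~\ref{ass:delta}
and have $b$ channels and at most $r$ groups. Then
\[
  \log_2\frac{q}{\epsilon}-3\leq\liminf_{b\to\infty}\frac{B^*(b)}{b}
  \leq\limsup_{b\to\infty}\frac{B^*(b)}{b}
  \leq\Bigl(1+\frac{c\delta}{m}\Bigr)\log_2\frac{q}{\epsilon}.
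\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:rate}\,(ii). For the upper bound, fix
$\beta>0$ and $\gamma\in(0,\epsilon)$. Let $\lambda:=q+(1-q)2^{-\beta}$ and
\[
  R:=\Bigl\lceil\frac{\log_2(q/(\epsilon-\gamma))}{\log_2(1/\lambda)}
     \Bigr\rceil.
\]
In Theorem~\ref{thm:rate}\,(i), the error is then at most $\epsilon$, and
the $O(\cdot)$ term grows at most like $\log^2b$. So the upper limit is at
most $R\beta$. As $\beta\to0$, we have $\log_2(1/\lambda)/\beta\to1-q$. Let
$\beta\to0$ and $\gamma\to0$, and note that $1/(1-q)=1+c\delta/m$.
\end{proof}

Condition \eqref{eqn:old} implies $c\delta/m<1/8$. For such $\delta$, any
smaller error can thus be reached without regrouping. For many channels,
the cost is less than $9/8$ bits per channel for each halving of the error
bound.

\section{Numerical example}
\label{sec:example}

Table~\ref{tab:bounds} lists the guarantees for $m=0.15$. The second column
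is the smallest $\epsilon<1$ allowed by \eqref{eqn:old}, namely
$4c\delta/(m-4c\delta)$. The third is the lower bound from
Section~\ref{sec:disc} on the worst-case error of the same algorithm.

\begin{table}[ht]
\centering
\caption{Worst-case errors for $m=0.15$}
\label{tab:bounds}
\smallskip
\begin{tabular}{lllll}
\hline
 & \multicolumn{2}{l}{Algorithm of \cite{ITB}}
 & \multicolumn{2}{l}{Algorithm~\ref{alg:main}}\\
$\delta$ & Upper bound & Lower bound & $R=1$ & $R=2$\\
\hline
0.005 & 0.128 & 0.047 & 0.00076 & 0.000021\\
0.02  & 0.829 & 0.173 & 0.0104  & 0.0011\\
0.05  & none  & 0.375 & 0.0487  & 0.0108\\
0.2   & none  & 0.903 & 0.282   & 0.150\\
\hline
\end{tabular}
\end{table}

On a particular web, the error can be much smaller. The six-page example of
\cite{ITB} has the links
\[
  1\to2,4;\quad 2\to1,3;\quad 3\to2,4,6;\quad
  4\to3,5,6;\quad 5\to6;\quad 6\to4,5,
\]
and the groups $\{1,2\}$, $\{3\}$, and $\{4,5,6\}$. The only direct link is
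$1\to4$, so both $\xi$ and $\rho$ are scalars. We find
\[
  C(I-cA_0)^{-1}\approx
  \begin{bmatrix}0.5399&0.2705&0.0964&0.0420&0.0237&0.0279\end{bmatrix}.
\]
The mean of these entries is $\rho(0)/m$, and each exchange multiplies the
residual by the fourth entry. By \eqref{eqn:err}, the errors for $R=0,1,2$
are approximately $0.167$, $0.0070$, and $0.00029$. The error reported in
\cite{ITB}, with one page-level transmission, is $0.0188$.

\section{Conclusion}
\label{sec:concl}

When single pages announce their links and group-level communication is
sublinear in the number of pages, the optimal worst-case error after $R$
exchanges is $q^{R+1}$. It is attained under a bound on the links between
non-single groups only. With each link used once, this replaces the
first-order error of \cite{ITB} by a second-order one.

For the number of bits, the leading constants in our upper and lower bounds
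still differ by the factor $1+(1-m)\delta/m$. We have not closed this gap,
which is significant when $\delta$ is much larger than $m$. The codes of
Lemma~\ref{lem:cover} are also not explicit, and an efficient construction
with the same rate would be useful.

\end{document}
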